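\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\MPC}{\operatorname{MPC}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\eps}{\varepsilon}

\title{\bf When Monotone Comparative Statics Needs a Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call an objective \emph{interval monotone} if its maximizers on an order interval rise, in the weak-set order, whenever the endpoints rise. This property follows from quasi-supermodularity, and from the pseudo quasi-supermodularity that Che, Kim, and Kojima introduce to dispense with lattices. We show that on three leading non-lattice domains, a continuous interval monotone objective must attain its maximum at an endpoint of every interval. The domains are information structures on three or more states, lotteries over a multidimensional grid or cube, and covariance matrices in two or more dimensions. With two states or one-dimensional prizes, by contrast, every alternative is the unique optimum of such an objective. When $\R^n$ is ordered by a proper cone, one such objective with a strict local maximum forces the order to be a lattice. The results do not restrict finite domains, or comparative statics on a single fixed feasible set.
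\end{abstract}

\section{Introduction}

Monotone comparative statics (MCS) predicts the direction in which an optimal choice moves when incentives or constraints change. In the theory of Topkis (1978) and Milgrom and Shannon (1994), the alternatives form a lattice. Several important choice sets do not, among them lotteries over multidimensional prizes, experiments about three or more states, and covariance matrices.

Che, Kim, and Kojima (2026), henceforth CKK, ask whether the lattice is needed. They extend the Milgrom--Shannon characterization to pseudo lattices, a class containing every compact ordered space with a largest and a smallest element. The role of quasi-supermodularity is taken by \emph{pseudo quasi-supermodularity}. Lotteries and information structures are among their leading examples, and they suggest information design as a further application. Two questions remain. Which objectives on these domains satisfy the new condition? If few do, could another notion of complementarity do better?

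This paper answers both questions by proving a converse to the monotonicity theorem. To avoid depending on any definition of complementarity, we start from a conclusion that the existing definitions share. An objective is \textbf{interval monotone} if raising a floor or a ceiling on the choice raises the set of optima in the weak-set order. In information design, a floor is a mandatory disclosure, and a ceiling is a limit on what can be learned. The property can equally be stated in terms of incentives: on each interval, an increasing reward raises the optima and a decreasing reward lowers them.

Our first theorem concerns full-dimensional closed convex subsets of $\R^n$, ordered by a proper cone. The cone splits into irreducible components, and the order on $\R^n$ is a lattice exactly when all components are rays. We show that, along any component that is not a ray, a continuous interval monotone objective never prefers an intermediate point strictly to both a lower and a higher one. Consequently, a single such objective with a strict interior local maximum forces the cone to be a lattice cone. On $\R^n$ ordered by an irreducible cone, $n\ge2$, we also identify all continuous interval monotone objectives. They are the single-dipped ones, which have the property on any ordered space.

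Our other theorems concern the domains that motivate CKK. With three or more states, every continuous interval monotone objective on information structures is maximized by no information or by full information, and more generally at an endpoint of each interval. The same holds for lotteries over a multidimensional grid or cube. No linearity, concavity, or differentiability is assumed. With two states or one-dimensional prizes, where these domains are lattices, \emph{every} alternative is the unique optimum of a continuous interval monotone objective. Within each family, then, the lattice property is exactly what allows a continuous objective to combine interval monotonicity with a unique intermediate optimum. For upper semicontinuous objectives on the non-lattice domains, we show that an intermediate alternative can beat both endpoints only at a discontinuity.

These results determine the reach of CKK's choice theorem on the domains above. They contradict none of CKK's theorems. In particular, they leave intact the theory for finite pseudo lattices, the fixed-point theorem, and the results on mixed and perfect equilibria.

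\paragraph{Related Literature.}
Milgrom and Shannon (1994) and CKK fix the domain and ask what MCS requires of the objective, as do Quah and Strulovici (2009), who also use intervals as constraint sets. We ask what it requires of the domain, in the spirit of Davis's (1955) converse to Tarski's theorem. Quah (2007) treats constraint sets that are not sublattices, but within a space that is a lattice.

The closest mathematical antecedent is due to Isac and N\'emeth (1986, 1990): a generating cone onto which the metric projection is order preserving must be a lattice cone. N\'emeth (2010) extends this to a class of retractions. The projection theorem concerns Euclidean distance, whereas we allow an arbitrary objective. The failure of the lattice property in our examples is known from Kadison (1951), Kamae, Krengel, and O'Brien (1977), M\"uller and Scarsini (2006), and Bertschinger and Rauh (2014). Our proofs use the notion of disjointness in ordered vector spaces studied by van Gaans and Kalauch (2006).

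The closest economic antecedents are Curello and Sinander (2026) and Whitmeyer (2022). The former prove impossibility results for persuasion when the prior shifts or when payoffs depend on several posterior moments. The latter shows that, with three or more states, a change of decision problem robustly leads to more information acquisition only in trivial cases. Both study objectives that are linear in the distribution of posteriors, and they vary priors or costs. We fix one possibly nonlinear objective and vary the interval. Nonlinearity matters for locating the role of the lattice: Curello and Sinander show that even in one dimension, a linear objective satisfies the interval version of quasi-supermodularity only in trivial cases.

Section \ref{sec:prel} defines the domains and develops the basic tools. Section \ref{sec:cones} treats cone orders in finite dimensions, and Section \ref{sec:dist} treats information structures and lotteries. Section \ref{sec:limits} draws implications and shows that the assumptions matter. Section \ref{sec:conc} concludes. The longer proofs are in the Appendix.

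\section{Preliminaries}\label{sec:prel}

\subsection{The domains}

Throughout, $X$ is a metrizable space with a closed partial order whose intervals $[a,b]=\{x\in X:a\le x\le b\}$ are compact. Its smallest and largest elements, when they exist, are $\bot$ and $\top$. Our main domains are \textbf{convex domains}: $X$ is a convex subset of a vector space, and $x\le y$ means $y-x\in K$ for a convex cone $K$ with $K\cap(-K)=\{0\}$. We use $\le$ for this order on the whole vector space. Spaces of probability measures carry the weak topology.

\begin{example}[\textbf{Cone orders}]\label{ex:cone}
Here $X\subset\R^n$ is closed and convex with nonempty interior, and $K$ is \emph{proper}: it is closed, convex, and pointed, and has nonempty interior. An example is the set of covariance matrices, ordered by the positive semidefinite cone.
\end{example}

\begin{example}[\textbf{Information structures}]\label{ex:info}
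Let $\pi$ be a probability measure on a compact, convex, metrizable subset of a locally convex space. In the convex order, $x\le y$ if $\int\varphi\,dx\le\int\varphi\,dy$ for all continuous convex $\varphi$. The domain is $\MPC(\pi)$, the set of probability measures $x\le\pi$. If $\pi$ is the distribution of posteriors under full information about a compact metric state space, this is the set of all information structures under the Blackwell order. If $\pi$ is a prior on $\R^n$, it is the set of feasible distributions of the posterior mean.
\end{example}

\begin{example}[\textbf{Lotteries}]
Let $S$ be a finite partially ordered set or the cube $[0,1]^n$. The domain is $\Delta(S)$ under first-order stochastic dominance: $x\le y$ if $\int\varphi\,dx\le\int\varphi\,dy$ for all bounded, measurable, nondecreasing $\varphi$.
\end{example}

\subsection{Interval monotonicity}

An \textbf{objective} is an upper semicontinuous function $f:X\to\R$. For $a\le b$, the set $M_f[a,b]$ of its maximizers on $[a,b]$ is nonempty and compact. In the weak-set order, $A'\ge_{ws}A$ means that each point of $A$ lies below a point of $A'$ and each point of $A'$ lies above a point of $A$. We call $f$ \textbf{interval monotone} if
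\[
M_f[a',b']\ge_{ws}M_f[a,b]\quad\text{for all nonempty intervals with } a'\ge a,\ b'\ge b.
\]
Following CKK, $f$ is \textbf{pseudo quasi-supermodular} if, for every minimal upper bound $\overline x$ and maximal lower bound $\underline x$ of any two points $x,y$,
\[
f(x)\ge(>)\,f(\underline x)\quad\Longrightarrow\quad f(\overline x)\ge(>)\,f(y).
\]
On a lattice this is quasi-supermodularity.

\begin{proposition}\label{prop:basic}
Let $f$ be an objective.
\begin{description}
\item[(i)] If $f$ is pseudo quasi-supermodular, it is interval monotone.
\item[(ii)] $f$ is interval monotone if and only if, for all $a\le b$ and every objective $g$, we have $M_{f+g}[a,b]\ge_{ws}M_f[a,b]$ when $g$ is nondecreasing, and $M_f[a,b]\ge_{ws}M_{f+g}[a,b]$ when $g$ is nonincreasing.
\end{description}
\end{proposition}

Part (i) is essentially a special case of CKK's Theorem 3. Part (ii) shows that the property need not be read as a statement about changing constraints.

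A point $y$ is a \textbf{peak} of $f$ if $f(y)>\max\{f(x),f(z)\}$ for some $x\le y\le z$. An objective has no peaks exactly when it attains its maximum on every interval at an endpoint. We call the domain $X$
\begin{itemize}
\item \textbf{flexible} if each of its points is the unique maximizer of some continuous interval monotone objective;
\item \textbf{rigid} if every interval monotone objective is discontinuous at each of its peaks.
\end{itemize}
On a rigid domain, a continuous interval monotone objective has no peaks at all.

\begin{proposition}\label{prop:flex}
If $X$ is a lattice with continuous join and meet, and there is a continuous strictly increasing $h:X\to\R$, then $X$ is flexible.
\end{proposition}

\begin{proof}
Given $z$, let $f(x)=h(x\wedge z)-h(x\vee z)$. Then $f\le0$, with equality only at $z$. On $[a,b]$ we have $f(x)\le h(b\wedge z)-h(a\vee z)$, with equality exactly when $b\wedge z\le x\le a\vee z$. The points of $[a,b]$ satisfying this form the nonempty interval $[a\vee(b\wedge z),\,b\wedge(a\vee z)]$, which is therefore $M_f[a,b]$. Both its endpoints are nondecreasing in $(a,b)$.
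\end{proof}

\subsection{Rises and falls}

Fix an interval monotone objective $f$ on a convex domain.

\begin{lemma}\label{lem:m}
$M_f[a,b]$ has a largest element $m(a,b)$, which is nondecreasing in $(a,b)$.
\end{lemma}

\begin{proof}
If $x,y\in M_f[a,b]$, then $M_f[y,b]$ is a subset of $M_f[a,b]$ containing a point above $x$. So $M_f[a,b]$ is directed upward. Being compact, it has a largest element. Monotonicity follows from the weak-set order.
\end{proof}

Call a pair $a\le b$ in $X$ a \textbf{rise} if $m(a,b)=b$, and a \textbf{fall} if $m(a,b)=a$. Call vectors $d,d'\in K$ \textbf{separate} if $0\le v\le d$ and $v\le d'$ imply $v=0$. Call them \textbf{linked} if some vector $v$ satisfies
\begin{equation}\label{eq:link}
v\le d,\qquad v\le d',\qquad v\not\le0 .
\end{equation}

\begin{lemma}\label{lem:rules}
\leavevmode
\begin{description}
\item[(i)] Let $a<b$ and $w=m(a,b)$. Then $(a',w)$ is a rise for each $a'\in[a,w]$, and $(w,b')$ is a fall for each $b'\in[w,b]$. Moreover, $w\ne a$ if $f(a)\le f(b)$, and $w\ne b$ if $f(a)>f(b)$.
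\item[(ii)] Let $k$ and $b-a$ be separate. If $(a,b)$ is a rise, so is $(a+k,b+k)$, and if $(a,b)$ is a fall, so is $(a-k,b-k)$, provided the translated points lie in $X$.
\item[(iii)] If $(y-d,y)$ is a rise and $(x,x+d')$ is a fall, then $v=y-x$ does not satisfy \eqref{eq:link}.
\end{description}
\end{lemma}

\begin{proof}
Part (i) follows from the definition of $m$. For a rise in (ii), the point $w=m(a+k,b+k)$ lies above both $a+k$ and $m(a,b)=b$. Thus $b+k-w\in K$ lies below both $b-a$ and $k$, so it is zero. The case of a fall is symmetric. For (iii), if $v\le d$ and $v\le d'$, then $y-d\le x$ and $y\le x+d'$. Hence $y=m(y-d,y)\le m(x,x+d')=x$.
\end{proof}

In a vector lattice, two vectors are separate exactly when they are not linked, since both conditions say that $d\wedge d'=0$. In other ordered spaces, vectors can be separate and linked at once. All our proofs exploit this. A peak produces a rise and a fall. Separate directions let us move them by (ii), and a link lets us reach a position forbidden by (iii).

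\section{Cone Orders}\label{sec:cones}

Let $X$ and $K$ be as in Example \ref{ex:cone}. A cone is \emph{irreducible} if it is not the sum of two nonzero convex cones whose spans meet only at zero. By induction on dimension, $K$ is a direct sum of irreducible cones, which we call its \emph{components}. By Yudin's theorem (see Aliprantis and Tourky, 2007), $\R^n$ is a lattice under $K$ if and only if $K$ is generated by a basis, that is, if and only if every component is a ray.

\begin{theorem}\label{thm:cone}
Let $f$ be an interval monotone objective on $X$, and let $C$ be a component of $K$ that is not a ray. Suppose that $x,y,z\in X$, that $y-x$ and $z-y$ belong to $C$, and that $f$ is continuous at $y$. Then
\[
f(y)\le\max\{f(x),f(z)\}.
\]
If $x,y,z$ are distinct interior points of $X$, the inequality is strict unless $f(x)=f(y)=f(z)$.
\end{theorem}

The first consequence is a converse to the classical theory.

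\begin{corollary}[Necessity of the Lattice]\label{cor:lattice}
For a proper cone $K\subset\R^n$, the following are equivalent:
\begin{description}
\item[(i)] $\R^n$ is a lattice under $K$;
\item[(ii)] $\R^n$ is flexible under $K$;
\item[(iii)] on some closed convex set, some interval monotone objective has a strict local maximum at an interior point at which it is continuous.
\end{description}
\end{corollary}

\begin{proof}
For (i)$\Rightarrow$(ii), apply Proposition \ref{prop:flex} with $h$ the sum of the coordinates in a basis generating $K$. Clearly (ii) implies (iii). If $y$ is as in (iii) and a component $C$ is not a ray, then $y-k,y,y+k$ violate Theorem \ref{thm:cone} for small $k\in C\setminus\{0\}$.
\end{proof}

The second consequence identifies the objectives that remain. Call $f$ \textbf{single-dipped} if $x<y<z$ implies that either $f(y)<\max\{f(x),f(z)\}$ or $f(x)=f(y)=f(z)$.

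\begin{corollary}[Characterization]\label{cor:char}
If $K$ is irreducible and $n\ge2$, then $X$ is rigid. If also $X=\R^n$, then for continuous $f$, being interval monotone, being pseudo quasi-supermodular, and being single-dipped are equivalent.
\end{corollary}

\begin{proof}
Given Theorem \ref{thm:cone} and Proposition \ref{prop:basic}, it remains to show that a single-dipped $f$ is pseudo quasi-supermodular. Only incomparable $x,y$ need checking, and then both lie strictly between $\underline x$ and $\overline x$. If $f(x)\ge(>)f(\underline x)$, the chain through $x$ gives $f(\overline x)\ge(>)f(\underline x)$. The chain through $y$ then gives $f(\overline x)\ge(>)f(y)$.
\end{proof}

For instance, the cone of positive semidefinite matrices of size at least two is irreducible. Each extreme vector of a direct sum lies in one summand, and here the extreme vectors $uu^{\mathsf T}$, $\|u\|=1$, form a connected set. Hence covariance matrices form a rigid domain, as do the covariance matrices below a given positive definite one.

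The following example shows the obstruction behind Theorem \ref{thm:cone}. It uses the lotteries of CKK's Example 4, which go back to Kamae, Krengel, and O'Brien (1977).

\begin{example}
Let $S=\{0,1\}^2$, and consider an expected-utility maximizer with $u(s)=s_1-s_2$. Write $\langle s,t\rangle$ for the even lottery between $s$ and $t$. The intervals
\[
\big[\langle00,01\rangle,\ \langle10,01\rangle\big]\quad\text{and}\quad\big[\langle00,11\rangle,\ \langle01,11\rangle\big]
\]
are line segments, and the second has higher endpoints. The agent chooses the top of the first and the bottom of the second. These choices, $\langle10,01\rangle$ and $\langle00,11\rangle$, are incomparable. Wanting more in one direction and less in a linked direction has thus violated interval monotonicity.
\end{example}

The proof of Theorem \ref{thm:cone} extends this observation to arbitrary objectives. An extreme ray of $C$ lies in the span of the other extreme rays, so a single rise along it can be translated to fill an open set. In that set no linked ray admits a fall. Irreducibility connects all extreme rays through links, so $f$ is nondecreasing along all of $C$ there, and it remains so at higher points.

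\section{Information Structures and Lotteries}\label{sec:dist}

\subsection{Information structures}

\begin{theorem}\label{thm:info}
Let $\pi$ be as in Example \ref{ex:info}. If $\pi$ is concentrated on a line, then $\MPC(\pi)$ is a flexible lattice. Otherwise $\MPC(\pi)$ is rigid.
\end{theorem}

Distinct degenerate beliefs are affinely independent, so we obtain the following.

\begin{corollary}
If the prior has at least three states in its support, every continuous interval monotone objective on information structures is maximized by no information or by full information. With two states, every information structure is the unique maximizer of such an objective.
\end{corollary}

Theorem \ref{thm:info} does not follow from Theorem \ref{thm:cone} by restricting posteriors to a grid. The restriction changes the intervals, and so need not preserve interval monotonicity. The proof instead divides the probability mass into many small parcels and spreads them one binary split at a time, along lines in general position. On the way up to a peak some split yields a rise, and on the way down another yields a fall. Splits on different lines turn out to be both separate and linked. One parcel is held in reserve and used to bring the rise and the fall into the forbidden position.

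\subsection{Lotteries}

\begin{theorem}\label{thm:lot}
\leavevmode
\begin{description}
\item[(i)] If $S$ is a finite chain or $[0,1]$, then $\Delta(S)$ is a flexible lattice.
\item[(ii)] Let $S$ be finite, with a largest and a smallest element, and not a chain. Then no interval monotone objective has a strict local maximum at a full-support lottery at which it is continuous. If, in addition, only the largest and smallest elements of $S$ are comparable to all others, then $\Delta(S)$ is rigid.
\item[(iii)] If $S=[0,1]^n$ with $n\ge2$, then $\Delta(S)$ is rigid.
\end{description}
\end{theorem}

The additional condition in (ii) holds for every product of two or more finite chains with at least two elements each. It makes the Hasse diagram of $S$ two-connected, which makes the stochastic dominance cone irreducible. Part (iii) is proved by the method of Theorem \ref{thm:info}.

\section{Implications and Limits}\label{sec:limits}

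\subsection{Concave objectives and games}

\begin{corollary}\label{cor:concave}
On a rigid convex domain with $\bot$ and $\top$ (in a topological vector space), a continuous, concave, interval monotone objective is either nondecreasing or nonincreasing.
\end{corollary}

\begin{proof}
Suppose that $f(\top)\ge f(\bot)$, so that $\top$ is a global maximizer; the other case is symmetric. Suppose also that $y\le z$ and $f(y)>f(z)$. Moving $y$ toward $z$, we may assume that $f(\top)>f(y)>f(z)$. Put $y_t=(1-t)y+t\top$ and $z_t=(1-t)z+t\top$, so that $y\le y_t\le z_t$. For small $t>0$, concavity gives $f(y_t)>f(y)$ and continuity gives $f(y_t)>f(z_t)$. So $y_t$ is a peak, a contradiction.
\end{proof}

CKK exhibit one supermodular utility on $\{0,1\}^2$ whose expectation is not pseudo quasi-supermodular. Corollary \ref{cor:concave} shows that this happens for every utility on a multidimensional grid that is neither nondecreasing nor nonincreasing. It also covers the value of information net of a convex cost, when both are continuous and there are at least three states. Such an objective is interval monotone only if more information is always weakly better or always weakly worse.

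Next, consider a pseudo quasi-supermodular game in the sense of CKK, so that each payoff is pseudo quasi-supermodular in the player's own strategy. Suppose that strategy sets are rigid and payoffs are continuous in own strategies. Then $\bot$ or $\top$ is always a best response. Every equilibrium of the game restricted to these two strategies is an equilibrium of the whole game, and every strict equilibrium is of this kind.

\subsection{The role of the assumptions}

\begin{example}[\textbf{Discontinuous objectives and finite domains}]
Let $h:X\to(0,1)$ be continuous and strictly increasing, and fix any $z\in X$. Put $f(z)=2$, $f(x)=h(x)$ for $x>z$, and $f(x)=-h(x)$ otherwise. Then $f$ is upper semicontinuous, with unique maximizer $z$. It is also pseudo quasi-supermodular. Indeed, let $x,y$ be incomparable. If $x\not\ge z$, then $f(x)<f(\underline x)$. If $x\ge z$, then $y\ne z$ and $f(\overline x)=h(\overline x)>f(y)$. So peaks at discontinuities can occur anywhere strictly between two points. On a finite domain $f$ is continuous, so every finite partially ordered set is flexible.
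\end{example}

\begin{example}[\textbf{One fixed feasible set}]
On the space of symmetric matrices, let $f(x)=-\operatorname{tr}[(x-z)^2]$. If $g$ is nondecreasing and $y$ maximizes $f+g$ on the whole space, then $y$ maximizes $f$ on $y+K$. Hence $\operatorname{tr}[(y-z)k]\ge0$ for all positive semidefinite $k$, that is, $y\ge z$. Increasing rewards thus raise the unconstrained optimum, although $z$ is a peak. The quantifier over intervals in Proposition \ref{prop:basic}(ii) is therefore essential. CKK's results on mixed and perfect equilibria likewise compare choices from a fixed set of lotteries.
\end{example}

\section{Concluding Remarks}\label{sec:conc}

The monotonicity theorem can be stated and proved without a lattice. On the rigid domains identified here, however, the only continuous objectives it covers are those for which an endpoint is always optimal. Changing the definition of complementarity cannot help, because the obstruction comes from the conclusion of the theorem. A theory of intermediate choices on these domains must give up continuity or give up some interval comparisons, for example by fixing the feasible set.

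We have not treated general infinite-dimensional cones, lotteries over arbitrary compact ordered spaces, or comparisons in which the floor is always $\bot$ and only the ceiling moves. The last case is a natural next step for information design.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aliprantis, C. D., and R. Tourky (2007): \emph{Cones and Duality}. American Mathematical Society.

Bertschinger, N., and J. Rauh (2014): ``The Blackwell Relation Defines No Lattice,'' arXiv:1401.3146.

Cartier, P., J. M. G. Fell, and P.-A. Meyer (1964): ``Comparaison des mesures port\'ees par un ensemble convexe compact,'' \emph{Bull. Soc. Math. France}, 92, 435--445.

Che, Y.-K., J. Kim, and F. Kojima (2026): ``Monotone Comparative Statics without Lattices,'' arXiv:1911.06442, version of March 2026.

Curello, G., and L. Sinander (2026): ``The Comparative Statics of Persuasion,'' arXiv:2204.07474, version of November 2026.

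Davis, A. C. (1955): ``A Characterization of Complete Lattices,'' \emph{Pacific J. Math.}, 5, 311--319.

van Gaans, O., and A. Kalauch (2006): ``Disjointness in Partially Ordered Vector Spaces,'' \emph{Positivity}, 10, 573--589.

Isac, G., and A. B. N\'emeth (1986): ``Monotonicity of Metric Projections onto Positive Cones of Ordered Euclidean Spaces,'' \emph{Arch. Math.}, 46, 568--576.

Isac, G., and A. B. N\'emeth (1990): ``Every Generating Isotone Projection Cone Is Latticial and Correct,'' \emph{J. Math. Anal. Appl.}, 147, 53--62.

Kadison, R. V. (1951): ``Order Properties of Bounded Self-Adjoint Operators,'' \emph{Proc. Amer. Math. Soc.}, 2, 505--510.

Kamae, T., U. Krengel, and G. L. O'Brien (1977): ``Stochastic Inequalities on Partially Ordered Spaces,'' \emph{Ann. Probab.}, 5, 899--912.

Milgrom, P., and C. Shannon (1994): ``Monotone Comparative Statics,'' \emph{Econometrica}, 62, 157--180.

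M\"uller, A., and M. Scarsini (2006): ``Stochastic Order Relations and Lattices of Probability Measures,'' \emph{SIAM J. Optim.}, 16, 1024--1043.

N\'emeth, S. Z. (2010): ``Characterization of Latticial Cones in Hilbert Spaces by Isotonicity and Generalized Infimum,'' \emph{Acta Math. Hungar.}, 127, 376--390.

Quah, J. K.-H. (2007): ``The Comparative Statics of Constrained Optimization Problems,'' \emph{Econometrica}, 75, 401--431.

Quah, J. K.-H., and B. Strulovici (2009): ``Comparative Statics, Informativeness, and the Interval Dominance Order,'' \emph{Econometrica}, 77, 1949--1992.

Strassen, V. (1965): ``The Existence of Probability Measures with Given Marginals,'' \emph{Ann. Math. Statist.}, 36, 423--439.

Topkis, D. M. (1978): ``Minimizing a Submodular Function on a Lattice,'' \emph{Operations Research}, 26, 305--321.

Whitmeyer, M. (2022): ``Making Information More Valuable,'' arXiv:2210.04418.
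\par\endgroup

\appendix

\section{Proof for Section \ref{sec:prel}}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
(i) Let $a\le a'$, $b\le b'$, $x\in M_f[a,b]$, and $y\in M_f[a',b']$. By compactness and Zorn's lemma, $x$ and $y$ have a minimal upper bound $\overline x\le b'$ and a maximal lower bound $\underline x\ge a$. Since $f(x)\ge f(\underline x)$, we have $f(\overline x)\ge f(y)$, so $\overline x\in M_f[a',b']$. The second inequality cannot be strict, so neither is the first, and $\underline x\in M_f[a,b]$.

(ii) Let $f$ be interval monotone and $g$ nondecreasing; the nonincreasing case is symmetric. Take $x\in M_f[a,b]$ and $y\in M_{f+g}[a,b]$. Some $y'\in M_f[y,b]$ lies above $x$. As $f(y')\ge f(y)$ and $g(y')\ge g(y)$, we get $y'\in M_{f+g}[a,b]$ and $f(y')=f(y)$. Hence $y\in M_f[y,b]$, so $y$ lies above a point of $M_f[a,b]$.

Conversely, let $a\le a'$ and $b\le b'$. On $[a,b']$, take for $g$ a large multiple of the indicator of $\{x\ge a'\}$, and then of $\{x\le b\}$. This gives $M_f[a',b']\ge_{ws}M_f[a,b']\ge_{ws}M_f[a,b]$.
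\end{proof}

\section{Proof for Section \ref{sec:cones}}

Let $W$ be the span of $C$, and let $E$ be the set of unit vectors on extreme rays of $C$. Every vector in $C$ is a finite nonnegative combination of members of $E$. Since $C$ is a direct summand of $K$, the inequalities $0\le v\le e\in E$ force $v$ to be a multiple of $e$. Thus $[p,p+te]$ is a line segment, and positive multiples of distinct members of $E$ are separate. Let $C_e$ be the convex cone generated by $E\setminus\{e\}$. In this section, links are formed with vectors $v\in W$.

\begin{claim}\label{cl:alg}
Each $C_e$ spans $W$, and the graph on $E$ that joins linked vectors is connected.
\end{claim}

\begin{proof}
If $C_e$ did not span $W$, then $C$ would be the direct sum of $C_e\ne\{0\}$ and $\R_+e$.

For $c,c'\in C$, write $c\wedge c'=0$ if they are not linked. This relation survives decreasing $c$ within $C$. It is also additive. Indeed, suppose that $c_1\wedge c'=0$, $c_2\wedge c'=0$, $v\le c_1+c_2$, and $v\le c'$. Then $v-c_2$ lies below $c_1$ and $c'$, so $v\le c_2$, and hence $v\le0$.

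Suppose that $E$ splits into nonempty sets $A$ and $B$ with no link between them. Then $c\wedge c'=0$ for all $c\in\operatorname{cone}A$ and $c'\in\operatorname{cone}B$. If $v\in\operatorname{span}A\cap\operatorname{span}B$, each of $v$ and $-v$ lies below such a pair, so $v=0$. Thus $C$ is reducible, a contradiction.
\end{proof}

Fix a nonempty slice $Y=(\inter X)\cap(x_0+W)$. From here on, balls and interiors are relative to $W$ or its translate. We use the following fact. Suppose that $p$ and $p+k$ lie in an open convex subset of $x_0+W$, and that $k$ is a nonnegative combination of certain vectors. Then a finite \emph{staircase}, with steps along those vectors, leads from $p$ to $p+k$ inside that subset. To construct it, cut $k$ into many equal parts.

Let $U_e$ be the open set of points of $Y$ around which there is a ball on which $f$ is nondecreasing in direction $e$.

\begin{claim}\label{cl:spread}
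If $w\in Y$, $t>0$, and $(w-te,w)$ is a rise, then $Y\cap(w+\inter C_e)\subset U_e$. In particular, $w$ is in the closure of $U_e$.
\end{claim}

\begin{proof}
Let $B$ be a closed ball in $Y\cap(w+\inter C_e)$. Decrease $t$ until the open convex set $Y\cap(Y+te)$ contains $w$ and $B$. Join $w$ to any $p\in B$ by a staircase in this set, with steps along $E\setminus\{e\}$. By Lemma \ref{lem:rules}(ii), $(p-te,p)$ is a rise. As $t$ does not depend on $p$, $f$ is nondecreasing in direction $e$ on $B$. The last assertion holds because $\inter C_e\neq\emptyset$ by Claim \ref{cl:alg}.
\end{proof}

\begin{claim}\label{cl:U}
All the sets $U_e$ equal one set $U$. If $p\in U$, $k\in C$, and $p+k\in Y$, then $p+k\in U$ and $f(p)\le f(p+k)$.
\end{claim}

\begin{proof}
Let $e,e'\in E$ be linked through $v$, and let $B\subset U_e$ be an open ball. Suppose that $f$ is not nondecreasing in direction $e'$ on $B$. By Lemma \ref{lem:rules}(i), there is $p\in B$ such that $(p,p+te')$ is a fall for all small $t>0$. Since $p\in U_e$, the pair $(p+tv-te,\,p+tv)$ is a rise for small $t>0$. This contradicts Lemma \ref{lem:rules}(iii). So $U_e\subset U_{e'}$, and connectedness gives the first assertion.

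Let $p\in U$, $k\in C_e$, and $p+k\in Y$. For small $u\in\inter C_e$, the point $p-u$ lies in $U_e$, so it is the top of a rise in direction $e$. As $u+k\in\inter C_e$, Claim \ref{cl:spread} gives $p+k\in U$. Each member of $E$ belongs to some $C_e$. Hence every staircase in $Y$ that starts in $U$ and has steps along $E$ stays in $U$, and $f$ is nondecreasing along it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cone}]
We first show that if $x<y\le z$ lie in a slice $Y$ and $f(x)\le f(y)$, then
\begin{equation}\label{eq:star}
f(y+u_j)\le f(z+u_j)\quad\text{for some sequence }u_j\to0\text{ in }W.
\end{equation}
Along a staircase from $x$ to $y$, some step does not strictly lower $f$. Lemma \ref{lem:rules}(i) gives a rise $(w-te,w)$ within that step, with $t>0$ and $y-w\in C$. By Claim \ref{cl:spread}, $w+u_j\in U$ for some $u_j\to0$. For large $j$, Claim \ref{cl:U} gives $y+u_j\in U$, and then \eqref{eq:star}.

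Now let $x,y,z$ be as in the theorem, and suppose that $f(y)>\gamma>\max\{f(x),f(z)\}$. Then $f>\gamma$ near $y$ by continuity, and $f<\gamma$ near $x$ and $z$ by upper semicontinuity. Contract the three points slightly toward one interior point of $X$. The new points lie in a slice and violate \eqref{eq:star}. This proves the inequality.

Finally, let $x,y,z$ be distinct and interior, with $f(y)=\max\{f(x),f(z)\}$. Taking limits in \eqref{eq:star} gives $f(y)\le f(z)$. Interval monotonicity is unchanged when $K$ is replaced by $-K$, so the same argument gives $f(y)\le f(x)$. The three values are therefore equal.
\end{proof}

\section{Proofs for Section \ref{sec:dist}}

We begin with three lemmas that cover two settings. In both, $\Omega\subset\R^n$ and $n\ge2$.
\begin{description}
\item[(CX)] $X=\MPC(\pi)$, where $\pi$ has finite support whose convex hull $\Omega$ has nonempty interior. The mean $\mu$ of $\pi$ is then interior, $\bot=\delta_\mu$, and $\top=\pi$. A \emph{move} is a positive multiple of $\alpha\delta_s+(1-\alpha)\delta_t-\delta_{\alpha s+(1-\alpha)t}$, with $s\ne t$ in $\Omega$ and $0<\alpha<1$.
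\item[(SD)] $X=\Delta(\Omega)$ with $\Omega=[0,1]^n$, so that $\bot=\delta_{\mathbf 0}$ and $\top=\delta_{\mathbf 1}$. A \emph{move} is a positive multiple of $\delta_t-\delta_s$, where $s<t$ differ in one coordinate only.
\end{description}
The \emph{segment} and the \emph{line} of a move are those determined by $s$ and $t$. Between signed measures, $\le$ always denotes the order of the setting, defined by the same test functions as on $X$. We say ``positive measure'' for setwise nonnegativity.

\begin{lemma}\label{lem:supp}
Let $e$ be a move and $0\le d\le e$. Then $d$ is carried by the segment $I$ of $e$. If $d\ne0$, there is an open subsegment $J\subset I$ such that every move with segment in $J$ has a positive multiple below $d$.
\end{lemma}

\begin{proof}
In (CX), let $\Phi$ consist of the nonnegative continuous convex functions that vanish on $I$. For $\varphi\in\Phi$, the $d$-integral of $\varphi$ lies between zero and its $e$-integral, which is zero. Since $\Phi$ is closed under sums and squares, its span is an algebra. The positive parts of affine functions that belong to $\Phi$ separate the points of $\Omega\setminus I$ and have no common zero there. By the Stone--Weierstrass theorem, the span is dense in $C_0(\Omega\setminus I)$. So $d$ vanishes off $I$.

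In (SD), the upper set $A=\{r:r\not\le t\}$ contains neither $s$ nor $t$. So $0\le d(A\cap U)\le e(A\cap U)=0$ for every Borel upper set $U$. These sets are closed under intersection and generate the Borel sets, so $d$ vanishes on $A$. Symmetrically, $d$ vanishes on $\{r:r\not\ge s\}$. What remains is $I$.

Identify the line with $\R$, preserving the order in (SD). For a signed measure $\nu$ on $I$, put $P_\nu(r)=\int(r'-r)^+\nu(dr')$ in (CX) and $P_\nu(r)=\nu((r,\infty))$ in (SD). If $\nu$ has zero mass, and in (CX) also zero mean, then $\nu\ge0$ exactly when $P_\nu$ is nonnegative. If $d\ne0$, the right-continuous function $P_d$ is bounded away from zero on some open $J\subset I$. The function $P$ of a move with segment in $J$ is bounded and vanishes off $J$. The claim follows.
\end{proof}

In particular, \emph{members of $K$ that lie below moves on different lines are separate}, because a measure of zero mass carried by at most one point is zero.

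\begin{lemma}\label{lem:link}
Let $e,e'$ be moves with segments in $\inter\Omega$ and with distinct lines $L,L'$. In (SD), assume also that each point of one segment is incomparable to each point of the other. If $0<d\le e$ and $0<d'\le e'$, then some finitely supported $v$ satisfies \eqref{eq:link}.
\end{lemma}

\begin{proof}
Take $J$ and $J'$ from Lemma \ref{lem:supp}. It suffices to find $v\not\le0$ lying below a move in $J$ and below a move in $J'$, since a small multiple of $v$ then works.

In (CX), choose $p\in J\setminus L'$ and $q\in J'\setminus L$, and nonzero vectors $h,h'$ parallel to $L,L'$. Neither vector is parallel to $q-p$, so some linear functional $\ell$ vanishes at $q-p$ but at neither $h$ nor $h'$. Rescale $h,h'$ so that they are short and $\ell(h)=\ell(h')$. With $c=(p+q)/2$ and $r=h-h'$, put
\[
v=4\delta_{c+h/4}+4\delta_{c-h/4}-2\big(\delta_p+\delta_q+\delta_{c+r}+\delta_{c-r}\big).
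\]
We have
\begin{align*}
4c\pm h&=(p\pm h)+q+(c+r)+(c-r)\\
&=(q\pm h')+p+(1\pm\tfrac12)(c+r)+(1\mp\tfrac12)(c-r).
\end{align*}
Apply Jensen's inequality to each line and add over the two signs. This yields
\[
v\le\delta_{p+h}+\delta_{p-h}-2\delta_p\qquad\text{and}\qquad v\le\delta_{q+h'}+\delta_{q-h'}-2\delta_q .
\]
The convex function $|\ell(\cdot-c)|$ has $v$-integral $2|\ell(h)|>0$, so $v\not\le0$.

In (SD), choose $s<t$ in $J$ and $s'<t'$ in $J'$, and put
\[
v=\delta_t+\delta_{t'}+\delta_{\mathbf 0}-\delta_s-\delta_{s'}-\delta_{\mathbf 1}.
\]
Then $\delta_t-\delta_s-v=(\delta_{s'}-\delta_{\mathbf 0})+(\delta_{\mathbf 1}-\delta_{t'})\ge0$, and likewise $v\le\delta_{t'}-\delta_{s'}$. The upper set generated by $t$ and $t'$ has $v$-measure one, so $v\not\le0$.
\end{proof}

\begin{lemma}\label{lem:collide}
Let $d,d',L,L'$ be as in Lemma \ref{lem:link}. In (CX), assume that $\mu\notin L$ and $L'\cap\supp\pi=\emptyset$. Let $0<\eps<1$, and let $w$, $w-d$, and $w+d'$ be positive measures of mass $1-\eps$. Then it cannot be that
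\[
(w-d+\eps\bot,\ w+\eps\bot)\ \text{is a rise}\quad\text{and}\quad(w+\eps\top,\ w+d'+\eps\top)\ \text{is a fall}.
\]
\end{lemma}

\begin{proof}
Take $v$ from Lemma \ref{lem:link}, with Jordan decomposition $v^+-v^-$. For small $\tau\in(0,1)$, we construct $\rho_1\in X$ and $\rho_2=\rho_1-\tau v\in X$ with two properties. First, finitely many moves on lines other than $L$ lead within $X$ from $\bot$ to $\rho_1$. Second, finitely many moves on lines other than $L'$ lead within $X$ from $\rho_2$ to $\top$.

In (CX), for each atom $p\ne\mu$ of $v^+$, split mass at $\mu$ between $p$ and a point of $\Omega$ on the opposite side of $\mu$, so that $p$ receives $\tau v^+(\{p\})$. These lines contain $\mu$, so they differ from $L$. Call the result $\rho_1$. For small $\tau$, both $\rho_1$ and $\rho_2$ are probability measures on a fixed finite set, with mean $\mu$ and with mass $1-O(\tau)$ at $\mu$. In either measure, spread each atom other than $\mu$ over $\supp\pi$, preserving its mean. What is left of $\pi$ is a positive measure with barycenter $\mu$, and we spread the atom at $\mu$ onto it. Thus $\rho_1,\rho_2\le\pi$. Each of these spreads can be made by splitting off one point of $\supp\pi$ at a time. Each resulting move has an endpoint in $\supp\pi$, so its line is not $L'$.

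In (SD), let $\rho_1$ be $\tau v^+$ with the remaining mass at $\mathbf 0$. Reach each atom of $\rho_1$ from $\mathbf 0$ one coordinate at a time, moving parallel to $L$ first. Take each atom of $\rho_2$ to $\mathbf 1$, moving parallel to $L'$ last. These parallel moves run along edges of the cube, whereas $L$ and $L'$ meet its interior.

Suppose that the rise and the fall both hold. Translate the rise upward by $\eps$ times each move of the first sequence. Translate the fall downward by $\eps$ times each move of the second, in reverse order. All endpoints are probability measures below $w+d'+\eps\top$, so they lie in $X$. By Lemma \ref{lem:rules}(ii), $(w-d+\eps\rho_1,\,w+\eps\rho_1)$ is a rise and $(w+\eps\rho_2,\,w+d'+\eps\rho_2)$ is a fall. The top of the rise minus the bottom of the fall is $\eps\tau v$, which satisfies \eqref{eq:link}. This contradicts Lemma \ref{lem:rules}(iii).
\end{proof}

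\begin{proof}[Proof of Theorem \ref{thm:info}]
If $\pi$ is concentrated on a line, identify $x$ with $P_x(r)=\int(r'-r)^+x(dr')$. Then $X$ becomes the set of convex functions between $P_\bot$ and $P_\pi$, with the pointwise order and the uniform metric. The join is the maximum, and the meet is the largest convex minorant of the minimum. Both are continuous. Proposition \ref{prop:flex} applies, with $h$ the variance.

Now let $\pi$ not be concentrated on a line. Suppose that an interval monotone $f$ is continuous at a peak. Then there are $x\le y\le z$ and a number $\gamma$ such that
\begin{equation}\label{eq:peak}
f>\gamma\text{ on a neighborhood of }y,\qquad f<\gamma\text{ on neighborhoods of }x\text{ and }z .
\end{equation}
This property survives small changes of $x,y,z$.

\smallskip\noindent\emph{Step 1: reduction to (CX).}
Measures that increase in the convex order on a compact, convex, metrizable set are the marginals of a martingale (Cartier, Fell, and Meyer, 1964; Strassen, 1965). Let $(\xi_1,\dots,\xi_4)$ be a martingale with marginals $x,y,z,\pi$. Take successively finer finite Borel partitions with mesh tending to zero. Let $\mathcal F_i^k$ record the cells of the $k$th partition that contain $\xi_1,\dots,\xi_i$. For each $k$, the variables $E[\xi_4\mid\mathcal F_i^k]=E[\xi_i\mid\mathcal F_i^k]$ form a finitely valued martingale in $i$. They converge almost surely to $\xi_i$ as $k\to\infty$. Their laws $x^k\le y^k\le z^k\le\pi^k\le\pi$ therefore converge to $x,y,z,\pi$.

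For large $k$, $\pi^k$ is not concentrated on a line, since collinearity of three points is a closed condition. Also, $\MPC(\pi^k)$ is an interval of $X$, so $f$ remains interval monotone on it. We may thus assume (CX), with $x,y,z$ finitely supported. Finally, apply the map $s\mapsto(1-\lambda)s+\lambda\mu$ to $x,y,z$, for a small $\lambda>0$. Their supports are now interior. Moreover, $z$ can be spread to $\pi$ by a mean-preserving kernel each of whose values gives positive mass to every point of $\supp\pi$: mix the original kernel with $\pi$.

\smallskip\noindent\emph{Step 2: a plan that can be perturbed.}
Represent finitely supported measures by lists of \emph{particles}, each with a mass and a location. A split with parameters $(\alpha,h)$, $0<\alpha<1$, replaces a particle at $s$ by two particles at $s+(1-\alpha)h$ and $s-\alpha h$, with shares $\alpha$ and $1-\alpha$ of its mass. Fix a finite \emph{plan} of splits in $\inter\Omega$, allowing $h=0$, whose three legs lead from a single particle at $\mu$ to $x$, then to $y$, and then to $z$. Let the first leg contain at least one split.

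If every $h$ is perturbed slightly, all particles stay interior, and the legs end near $x,y,z$. All the measures also stay in $X$. To see this, let $\Lambda$ be a linear map assigning to $r\in\R^n$ a signed measure on $\supp\pi$ with zero mass and first moment $r$. When a final particle is displaced by $r$, add $\Lambda r$ to its kernel from Step 1. The kernels remain positive measures. They still average to $\pi$, because the displacements average to zero. So the final measure, and hence each earlier one, lies below $\pi$.

Divide $\delta_\mu$ into $N$ \emph{parcels} and one \emph{reserve}, each of mass $\eps=1/(N+1)$. Each parcel follows its own perturbed copy of the plan, and splits are made one at a time. For large $N$ and small perturbations, the total measure lies in the neighborhood of $x$, $y$, or $z$ given by \eqref{eq:peak} whenever all but at most one parcel stand at the end of the corresponding leg, wherever the reserve is.

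We choose each perturbation when the split is made. We require that $h\ne0$, and that the line of the split contain no atom of the current measure or of $\pi$, except at the location being split. Almost every $h$ qualifies, because $n\ge2$. Run all parcels through the first leg. From then on, each particle is alone at its location and lies outside $\supp\pi$.

\smallskip\noindent\emph{Step 3: a rise.}
Completing the second leg would take $f$ from below $\gamma$ to above it. So we reach a current measure $a$ and a split $e$ with $f(a+e)>f(a)$. Put $d=m(a,a+e)-a$. Then $0<d\le e$, and $(a,a+d)$ is a rise. The line $L$ of $e$ misses $\mu$, where the reserve sits. The restriction of $a$ to $L$ is the single particle $\beta$ being split. By Lemma \ref{lem:supp}, $\beta+d$ is a positive measure on $L$.

Instead of making the split, replace $\beta$ by $\beta+d$ and freeze its parcel. The total measure will remain in $X$, since the frozen parcel lies below what it would have become after $e$. Take the other parcels to the end of the second leg. From now on, require also that new particles lie off $L$. Almost every $h$ still qualifies, since $\beta+d$ has at most countably many atoms. All later splits have lines other than $L$.

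\smallskip\noindent\emph{Step 4: a fall.}
Replace the reserve $\eps\bot$ by $\eps\top$, and run the unfrozen parcels through the third leg. This takes $f$ from above $\gamma$ to below it. So we reach a current measure $b$ and a split $e'$ with $f(b+e')<f(b)$. Put $k=m(b,b+e')-b$ and $d'=e'-k$. Then $0<d'\le e'$, and $(b+k,b+e')$ is a fall. The line $L'$ of $e'$ misses $\supp\pi$. The nonatomic part of $b$ lies on $L\ne L'$, so the restriction of $b$ to $L'$ is the single particle $\beta'$ being split. Hence $\beta'+k$ is a positive measure.

\smallskip\noindent\emph{Step 5: the contradiction.}
Let $w=b+k-\eps\top$. It is the sum of $\beta+d$, of $\beta'+k$, and of the other particles of the parcels. So $w$, $w-d$, and $w+d'$ are positive measures. Translate the rise $(a,a+d)$ by each split made after it and before $e'$, and then by $k$, leaving the reserve at $\bot$. Each translation is separate from $d$. All endpoints are probability measures below $b+k$, so they lie in $X$. By Lemma \ref{lem:rules}(ii), $(w-d+\eps\bot,\,w+\eps\bot)$ is a rise. Together with the fall from Step 4, this contradicts Lemma \ref{lem:collide}.
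\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lot}]
(i) Embed $S$ in $[0,1]$, and identify lotteries with their distribution functions under the $L^1$ metric. The pointwise maximum and minimum are continuous operations. Apply Proposition \ref{prop:flex}, with $h$ the mean.

(ii) Work in the affine hull of $\Delta(S)$. The cone $K$ is generated by the vectors $\delta_t-\delta_s$ where $t$ covers $s$, one for each edge of the Hasse diagram. It is proper because the diagram is connected and has no directed cycle. Each generator is extreme: a nonnegative flow from $s$ to $t$ decomposes into directed paths, and the edge is the only such path. The generators on a cycle of the undirected diagram are linearly dependent, while every proper subset of them is independent.

Since $S$ is not a chain, it has two distinct maximal chains, so the diagram contains a cycle. Thus $K$ is not generated by a basis, and Corollary \ref{cor:lattice} gives the first assertion.

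Under the additional condition, deleting any vertex $s$ leaves the diagram connected. This is clear when $s$ is the largest or smallest element. Otherwise, a maximal chain through an element incomparable to $s$ joins the two extremes and avoids $s$. Every vertex $t\ne s$ satisfies $t\not\ge s$ or $t\not\le s$, so it reaches an extreme while avoiding $s$. The diagram is therefore two-connected, and any two edges lie on a common cycle.

If $K$ is a direct sum, each generator lies in one summand. Projecting the dependence relation of a cycle onto the summands shows that all its generators lie in the same one. Hence $K$ is irreducible, and Corollary \ref{cor:char} applies.

(iii) Suppose that \eqref{eq:peak} holds for some $x\le y\le z$. These measures are the marginals of a random triple that is almost surely increasing (Kamae, Krengel, and O'Brien, 1977). By sampling and perturbing, we can approximate them by uniform measures on points $(x_j)$, $(y_j)$, $(z_j)$, $j=1,\dots,N$, of the open cube. We can take $N$ arbitrarily large, with $x_j,y_j,z_j$ strictly increasing in every coordinate.

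Put a particle of mass $\eps=1/(N+3)$ at each $x_j$. It is to travel, one coordinate at a time, to near $y_j$ and then to near $z_j$. Add two reserves of mass $\eps$ at $\mathbf 0$. Add also a \emph{probe}, a particle of mass $\eps$ in the open cube. Its first coordinate is larger, and its second coordinate smaller, than those of all points on or near the routes. Arrange that no two particles initially agree in any coordinate. Perturb each step so that the new value of its coordinate has not been taken by any particle and is not taken by any current atom. Then no particle ever lies on the line of another particle's move.

As in Step 3 above, on the way to $y$ we reach a measure $a$ and a move $e$ that raises $f$. This gives a rise $(a,a+d)$ with $0<d\le e$. Replace the moving particle $\beta$ by $\beta+d$, and freeze it. Take the other $N-1$ travelling particles to near their $y_j$. Then give each one more short step in every coordinate, so that it agrees in no coordinate with any atom of $\beta+d$. The line of each later move, including a move of the probe in the first coordinate, now carries no mass except the moving particle.

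Send the first reserve to $\mathbf 1$, and call the current measure $b$. Let $e_0$ be a short move of the probe in the first coordinate. Its segment is pointwise incomparable to all the routes. If $m(b,b+e_0)\ne b+e_0$, then Steps 4 and 5 apply with $e'=e_0$ and the first reserve, and contradict Lemma \ref{lem:collide}. Hence $(b,b+e_0)$ is a rise.

Make the move $e_0$, send the second reserve to $\mathbf 1$, and take the $N-1$ particles to near their $z_j$. For large $N$ and close approximations, $f$ passes from above $\gamma$ to below it, so some move $e'$ lowers $f$. Steps 4 and 5 now apply to this $e'$, the rise $(b,b+e_0)$, and the second reserve. They again contradict Lemma \ref{lem:collide}.
\end{proof}

\end{document}
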